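# AN UNCERTAINTY PRINCIPLE FOR ERROR-RATE ESTIMATION IN CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** An estimator of error rate is used both to report how good a classifier is and to choose among classifiers. Ghosh and Hall (2008) argued, from an analysis of cross-validation and the smoothed bootstrap, that success at either task brings failure at the other. We prove a version of this claim for every *coherent* estimator, meaning one that is additive over regions of the sample space, as true error rates are. Error counts, plug-in estimators and posterior means are all coherent. Performance is measured in the worst case over classifiers that do not depend on the $n$ evaluation data. Selection is assessed for bounded densities on the unit cube that cross transversally and whose weighted difference has smoothness $\beta\ge2$. We show that if the remainder in the oracle inequality for selection is below a small multiple of $n^{-2/3}$, the order given by counting errors, then its product with the distribution-free estimation error is at least of order $n^{-1}$. We find the whole trade-off, up to constant factors, in every dimension $d$. If accuracy is required only within the smooth model, a coherent estimator can be both root-$n$ accurate and rate-optimal for selection if and only if $d\le4\beta^2$. Coherence cannot be dropped, since a simple incoherent estimator is rate-optimal for both tasks.

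**KEYWORDS.** Bootstrap, classification error, cross-validation, minimax lower bound, oracle inequality, plug-in property, regret, tuning parameter.

**SHORT TITLE.** Accuracy versus tuning.

## 1. INTRODUCTION

The usual way to tune a classifier is to estimate the error rate of each candidate and keep the candidate with the smallest estimate. In density estimation the corresponding recipe is asymptotically optimal (Stone, 1984). Ghosh and Hall (2008), building on Hall and Kang (2005), found that classification behaves differently. For univariate kernel classifiers, cross-validation estimates the error rate with root-$n$ accuracy, but its fluctuations swamp the effect of the bandwidth. The smoothed bootstrap finds the right bandwidth, but is badly biased as an estimator of error rate.

Ghosh and Hall proposed that this is a general phenomenon. Their evidence came from particular methods, so it leaves open whether a better bootstrap, or a well-chosen prior, could serve both purposes. To settle that question one needs a lower bound covering methods not yet invented.

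We give such a bound for general-purpose estimators, which must report an error rate for any classifier presented to them. Our one structural assumption is coherence: the estimated effect of changing the decision on two disjoint regions is the sum of the two separate effects. The estimator may depend on the data in any way. Its *accuracy* is its largest mean absolute error, and its *tuning error* is the remainder in the oracle inequality satisfied by its minimiser. Both are worst cases over classifiers that are independent of the evaluation data. Tuning error is computed in a model where the densities cross transversally and have smoothness $\beta\ge2$ in $d$ dimensions.

We establish the following properties.

(a) Counting errors gives accuracy $n^{-1/2}$ without assumptions, and tuning error of order $n^{-2/3}$. The best possible order of tuning error is $n^{-2\beta/(2\beta+1)}$.

(b) If a coherent estimator has tuning error below a small multiple of $n^{-2/3}$, then

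$$\text{distribution-free accuracy}\ \times\ \text{tuning error}\ \ge\ c/n .$$

Thus, when $\beta=2$, root-$n$ accuracy forces tuning error of order at least $n^{-2/3}$, and optimal tuning forces estimation error of order at least $n^{-1/5}$.

(c) Such an estimator also has distribution-free error of order at least $n^{-\beta/(2\beta+d)}$. Apart from a logarithmic factor, which we identify, this bound and (b) are the only obstructions.

(d) Even when accuracy is required only within the smooth model, the two aims conflict if $d>4\beta^2$. They do not conflict there if $d\le4\beta^2$.

(e) An estimator that gives up coherence can agree with the error count to within $o(n^{-1/2})$, for every sample and every classifier, and still tune at the optimal rate.

The closest earlier impossibility result is that of Bickel and Ritov (2003). They showed that a rate-optimal curve estimator cannot, on being plugged in, estimate all bounded linear functionals uniformly at the root-$n$ rate. The last step of our lower bound uses their idea of testing the estimator on a functional aligned with a random perturbation, in a form that goes back to Devroye (1982). Their theorem does not cover our problem, because a criterion can rank classifiers well without estimating any density; the compatibility in (d) shows the difference. Our main work is to extract quantitative information from rankings alone, near a boundary whose position is unknown. Other conflicts between statistical aims were proved by Yang (2005) and Derumigny and Schmidt-Hieber (2023).

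The upper bound $n^{-2/3}$ in (a) is a known property of hold-out selection (Blanchard and Massart, 2006; Massart, 2007, section 8.5). See also Yang (2006) and Maillard, Arlot and Lerasle (2021). The faster rate in (a) is the square of the rate for the smoothed maximum score estimator (Horowitz, 1992, 1993) and for integrals over hypersurfaces (Chen and Gao, 2025), and it arises for the same reason. The device in (e) is a limited translation rule in the sense of Efron and Morris (1971). Giné and Nickl (2009) similarly keep a density estimator close to the empirical distribution. Arlot and Celisse (2010) survey the two uses of cross-validation, and Iyengar, Lam and Wang (2024) and Nachum, Urbanke and Weinberger (2026) study its limits as an estimator of risk. We know of no earlier lower bound linking the accuracy of a general error-rate estimator to the regret of its minimiser.

## 2. MAIN RESULTS

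*2.1. Classifiers and coherent estimators.* Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent, with distribution $P$ on $\mathcal I\times\{-1,1\}$, where $\mathcal I=[0,1]^d$. We identify a classifier with the Borel set $A\subseteq\mathcal I$ on which it predicts the label 1. Put $p=P(Y=1)$ and $\nu(A)=E\{Y1_A(X)\}$. The error rate is

$$\mathrm{err}(A)=p-\nu(A).$$

Classifiers do not depend on these data. They may have been trained on a separate sample, on which we condition.

An estimator $\hat e$ attaches a real-valued statistic $\hat e(A)$ to each $A$. If it is randomised, the auxiliary variable is regarded as part of the data. We call $\hat e$ *coherent* if

$$\hat e(A\cup A')+\hat e(A\cap A')=\hat e(A)+\hat e(A')\quad\text{for all }A,A'. \tag{2.1}$$

Equivalently, $\hat\nu(A)=\hat e(\emptyset)-\hat e(A)$ is finitely additive. The error rate under any fitted distribution, even a signed one, is coherent. One example is the error count $\hat e_0(A)$, the proportion of the data that $A$ misclassifies.

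*2.2. Two measures of performance.* Let $f$ and $g$ be the class densities, so that $\nu$ has density $\Delta=pf-(1-p)g$. Fix $\beta\ge2$ and $\Gamma\ge2$. Write $\mathcal P$ for the set of all distributions, and $\mathcal S$ for the set of those such that

$$X\text{ has a density bounded by }\Gamma,\qquad \|\Delta\|_\beta\le\Gamma,\qquad |\Delta|+\|\nabla\Delta\|\ge\Gamma^{-1}\text{ on }\mathcal I. \tag{2.2}$$

Here, with $k$ the largest integer strictly below $\beta$, $\|\cdot\|_\beta$ is the largest of the sup-norms of the derivatives of orders $0,\ldots,k$ and the $(\beta-k)$-Hölder constants of those of order $k$. The last condition in (2.2) says that crossings are transversal. The Bayes classifier is $A_0=\{\Delta>0\}$, and the regret of $A$ is

$$\mathrm{reg}(A)=\mathrm{err}(A)-\mathrm{err}(A_0)=\int_{A\triangle A_0}|\Delta| .$$

Given a list $A_1,\ldots,A_M$, let $\hat A$ be its first member that minimises $\hat e$. Define

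$$\mathrm{acc}(\hat e,\mathcal Q)=\sup_{P\in\mathcal Q}\,\sup_A\,E|\hat e(A)-\mathrm{err}(A)|,$$

$$\mathrm{tune}(\hat e)=\sup_{P\in\mathcal S}\,\sup_{A_1,A_2}\Big[E\,\mathrm{reg}(\hat A)-2\min_{j=1,2}\mathrm{reg}(A_j)\Big].$$

Using only two candidates strengthens the lower bounds. Longer lists are treated in section 2.5. The factor 2 could be replaced by any fixed number exceeding 1, with changes only to constants.

Below, $c$ and $C$ are positive constants depending only on $(d,\beta,\Gamma)$, and all statements are for $n\ge n_0(d,\beta,\Gamma)$. Put $\rho_*=n^{-2\beta/(2\beta+1)}$. The following benchmarks come from standard arguments.

**Proposition 2.1.** *The error count satisfies $\mathrm{acc}(\hat e_0,\mathcal P)\le n^{-1/2}$ and $\mathrm{tune}(\hat e_0)\le Cn^{-2/3}$. Every estimator, coherent or not, satisfies $\mathrm{acc}(\hat e,\mathcal S)\ge cn^{-1/2}$ and $\mathrm{tune}(\hat e)\ge c\rho_*$.*

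The tuning errors of interest therefore lie in the range

$$\rho_*\le\rho\le n^{-2/3}. \tag{2.3}$$

For such $\rho$, define

$$\lambda=(n\rho)^{-1},\qquad \gamma(\rho)=1+\log\{1/(n^2\rho^3)\}.$$

Then $n^{-1/3}\le\lambda\le n^{-1/(2\beta+1)}$, $\lambda^{2\beta}\le\rho\le\lambda^2$ and $1\le\gamma(\rho)\le\log n$.

*2.3. Accuracy without assumptions.* The attraction of counting errors is that its accuracy needs no model. Our first theorem determines how much of this property must be given up in return for better tuning. Put

$$b_0(\rho)=\frac1{n\rho}+\Big\{\frac{\gamma(\rho)}n\Big\}^{\beta/(2\beta+d)} .$$

**Theorem 2.1.** *Let $\rho$ satisfy* (2.3).

(i) *Every coherent estimator with $\mathrm{tune}(\hat e)\le c\rho$ has $\mathrm{acc}(\hat e,\mathcal P)\ge c\,b_0(\rho)$. This remains true if $\mathcal P$ is replaced by the distributions for which $X$ is uniform and $\Delta$ is infinitely differentiable.*

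(ii) *Some coherent estimator has $\mathrm{tune}(\hat e)\le C\rho$ and $\mathrm{acc}(\hat e,\mathcal P)\le C\,b_0(\rho)$.*

Proposition 2.1 allows us to take $\rho$ to be a constant multiple of $\mathrm{tune}(\hat e)$ in part (i). This gives the uncertainty principle.

**Corollary 2.1.** *If $\hat e$ is coherent and $\mathrm{tune}(\hat e)\le cn^{-2/3}$, then*

$$\mathrm{acc}(\hat e,\mathcal P)\;\mathrm{tune}(\hat e)\ge c/n .$$

The trade-off has a jump. A coherent estimator whose distribution-free error is $o(n^{-1/3}+n^{-\beta/(2\beta+d)})$ tunes at no better rate than the error count. A moderate sacrifice of accuracy therefore buys nothing.

The form of $b_0$ can be understood as follows. Changing the Bayes decision on a set of volume $v$, at distance $t$ from the Bayes boundary, costs about $vt$. The count measures this cost with noise $(v/n)^{1/2}$, and so can overlook regrets as large as $(nt)^{-1}$. To achieve tuning error $\rho$ one must stop counting within distance $\lambda$ of the boundary. The boundary can be located only to within about $n^{-\beta/(2\beta+d)}$, so counting must stop in a layer of that width too. Fine structure inside the layer then goes unmeasured.

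*2.4. Accuracy within the smooth model.* Suppose now that the same model is used for both tasks. Put

$$b_1(\rho)=n^{-1/2}+n^{-\beta/(2\beta+d)}\,(n\rho)^{-\beta}.$$

**Theorem 2.2.** *Let $\rho$ satisfy* (2.3).

(i) *Every coherent estimator with $\mathrm{tune}(\hat e)\le c\rho$ has $\mathrm{acc}(\hat e,\mathcal S)\ge c\,b_1(\rho)$.*

(ii) *Some coherent estimator has $\mathrm{tune}(\hat e)\le C\rho$ and $\mathrm{acc}(\hat e,\mathcal S)\le C\,b_1(\rho)$.*

We have $b_1(\rho_*)=O(n^{-1/2})$ precisely when $\beta/(2\beta+d)+\beta/(2\beta+1)\ge\frac12$, that is, when $d\le4\beta^2$. For larger $d$, equate the two terms of $b_1$. This yields the following.

**Corollary 2.2.** *Coherent estimators with $\mathrm{acc}(\hat e,\mathcal S)=O(n^{-1/2})$ and $\mathrm{tune}(\hat e)=O(\rho_*)$ exist if and only if $d\le4\beta^2$. If $d>4\beta^2$, the best order of tuning error among coherent estimators that are root-$n$ accurate on $\mathcal S$ is $n^{-1+d/\{2\beta(2\beta+d)\}}$.*

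*2.5. Longer lists, and the role of coherence.* At a logarithmic cost, one coherent estimator attains both bounds and handles any number of candidates.

**Proposition 2.2.** *For each $\rho$ satisfying* (2.3) *there is a coherent estimator with $\mathrm{acc}(\hat e,\mathcal P)\le Cb_0(\rho)(\log n)^{1/2}$ and $\mathrm{acc}(\hat e,\mathcal S)\le Cb_1(\rho)(\log n)^{1/2}$, such that for all $P\in\mathcal S$ and all lists of $M\ge2$ classifiers,*

$$E\,\mathrm{reg}(\hat A)\le2\min_j\mathrm{reg}(A_j)+C\rho\log M. \tag{2.4}$$

To escape the trade-off, let $\hat e_1$ be the plug-in estimator that uses a piecewise polynomial projection estimator of $\Delta$, on cubes with side of order $n^{-1/(2\beta+1)}$. It is specified in section 4.5. Put $\omega=n^{-1/2}/\log n$, and let $\check e(A)$ be the point of $[\hat e_0(A)-\omega,\hat e_0(A)+\omega]$ nearest to $\hat e_1(A)$.

**Theorem 2.3.** *For every sample, $\sup_A|\check e(A)-\hat e_0(A)|\le\omega$, and so $\mathrm{acc}(\check e,\mathcal P)\le2n^{-1/2}$. For all $P\in\mathcal S$ and all lists with $2\le M\le n$, the minimiser of $\check e$ satisfies* (2.4) *with $\rho=\rho_*$.*

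Thus any two of the three properties of coherence, distribution-free root-$n$ accuracy and rate-optimal tuning can be had together. No estimator has all three.

## 3. IMPLICATIONS FOR PARTICULAR METHODS

A method that accepts arbitrary learning rules also accepts a rule that ignores its training data. For such a rule, leave-one-out cross-validation and its average over all subsamples of a given size return $\hat e_0$. The smoothed bootstrap returns the error rate under the fitted densities. A Bayesian estimator under squared loss, as in Dalton and Dougherty (2011), returns the error rate under the predictive distribution. All of these satisfy (2.1). Hence no choice of pilot bandwidth, adaptive density estimator, resampling distribution or prior removes the conflict, provided the choice is made without reference to the classifier being assessed.

For $\beta=2$, the table gives the best order of accuracy available to a coherent estimator whose tuning error has the optimal order $n^{-4/5}$.

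| Dimension | Without assumptions | Within the smooth model |
|---|---|---|
| $1\le d\le5$ | $n^{-1/5}$ | $n^{-1/2}$ |
| $6\le d\le16$ | $(n^{-1}\log n)^{2/(d+4)}$ | $n^{-1/2}$ |
| $d\ge17$ | $(n^{-1}\log n)^{2/(d+4)}$ | $n^{-2/5-2/(d+4)}$ |

These are worst cases over classifiers. The proofs use classifiers built from small cubes, with side about $n^{-3}$ in Theorem 2.1 and about $\lambda$ in Theorem 2.2. We do not claim the lower bounds for one prescribed family, such as the kernel classifiers studied by Ghosh and Hall. Some uniformity is in fact necessary. If a list is announced in advance and its indicator functions are linearly independent, the values of $\check e$ on that list can be extended to a coherent function.

## 4. TECHNICAL ARGUMENTS

*4.1. Preliminary arguments, and proof of Proposition 2.1.* To *round* a number means to round it down to a power of $\frac12$. Dyadic cubes are products of intervals $(a,b]$, with 0 adjoined where needed, and $|S|$ denotes Lebesgue measure.

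**Lemma 4.1.** *Let $P\in\mathcal S$, let $Q$ be a dyadic cube of side $\ell\le1$, and let $|\psi|\le1$. Then, for $y>0$,*

$$|Q\cap\{|\Delta|\le y\}|\le Cy\,\ell^{d-1},\qquad \Big(\int_Q|\psi|\Big)^2\le C\ell^{d-1}\int_Q|\psi\Delta| . \tag{4.1}$$

*Proof.* The first bound is trivial if $y>1/(2\Gamma)$. By subdividing into boundedly many cubes, we may assume that each partial derivative of $\Delta$ varies by at most $1/(4\Gamma d^{1/2})$ on $Q$. If $|\Delta|\le y\le1/(2\Gamma)$ somewhere in $Q$, then by (2.2) one partial derivative is at least $1/(4\Gamma d^{1/2})$ in absolute value throughout $Q$. Integrating first in that direction gives the first bound. It implies $\int_Q|\psi|\le Cy\ell^{d-1}+y^{-1}\int_Q|\psi\Delta|$, and minimising over $y$ gives the second. ∎

We shall use the following deterministic fact. If, for some numbers $Z$ and $\Theta$,

$$|\hat e(A_j)-Z-\mathrm{reg}(A_j)|\le\tfrac13\mathrm{reg}(A_j)+\Theta\ \text{ for all }j,\quad\text{then}\quad \mathrm{reg}(\hat A)\le2\min_j\mathrm{reg}(A_j)+3\Theta . \tag{4.2}$$

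Let $\Pi_\ell$ be the orthogonal projection onto functions that are polynomials of degree less than $\beta$ on each dyadic cube $Q$ of side $\ell$. Let $\Pi_0$ be the identity. Scaling and Taylor's theorem give, for $P\in\mathcal S$,

$$\sup_Q|\Pi_\ell\psi|\le C\ell^{-d}\int_Q|\psi|,\qquad \sup|\Pi_\ell\Delta-\Delta|\le C\ell^\beta . \tag{4.3}$$

Our coherent estimators have a common form. Fix $\rho$ in (2.3) and, for the purpose of this construction, round $\lambda$. To each dyadic cube $Q$ of side $\lambda$ assign a resolution $\ell_Q\in\{0,\lambda,\lambda/2,\lambda/4,\ldots\}$. Let $\Pi\psi$ equal $\Pi_{\ell_Q}\psi$ on $Q$, and put

$$\hat e(A)=\frac1m\sum_{i=1}^m\big\{1(Y_i=1)-Y_i\,(\Pi1_A)(X_i)\big\}. \tag{4.4}$$

Here $n/4\le m\le n$, and the resolutions may depend on the other $n-m$ observations. The estimator is coherent, and its summands are bounded by $C$. Call $Q$ *near* if $|\Delta(x)|\le\lambda$ for some $x\in Q$. Define

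$$D(A)=\hat e(A)-\hat e(A_0)-\mathrm{reg}(A).$$

**Lemma 4.2.** (a) *Suppose that, for all $P\in\mathcal S$ and all near cubes,*

$$E\{\ell_Q^{-1}1(\ell_Q>0)\}\le C/\lambda,\qquad P(\ell_Q=0)\le Cn\rho^{3/2}. \tag{4.5}$$

*Then $\mathrm{tune}(\hat e)\le C\rho$.*

(b) *If $P\in\mathcal S$ and the resolutions are fixed, with $\ell_Q=\lambda$ on all near cubes, then for $M\ge2$,*

$$E\max_{j\le M}\{|D(A_j)|-\tfrac19\mathrm{reg}(A_j)\}_+\le C\rho\log M .$$

*Proof.* Put $\psi=1_{A_0}-1_A$, $r=\mathrm{reg}(A)$ and $r_Q=\int_Q|\psi\Delta|$. By (4.1), $\int|\psi|\le Cr^{1/2}$. Given the resolutions, $D(A)$ has mean $\int\psi(\Pi\Delta-\Delta)$, whose square is at most $C\lambda^{2\beta}r\le C\rho r$. Its variance is at most $Cn^{-1}\sum_Q\int_Q(\Pi\psi)^2$.

The integral over $Q$ is always at most $\int_Q|\psi|$, and hence at most $r_Q/\lambda$ if $Q$ is not near. If $\ell_Q>0$ it is at most $Cr_Q/\ell_Q$, by (4.1) and (4.3) applied to the subcubes of side $\ell_Q$. So (4.5) implies

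$$E\,D(A)^2\le C(\rho r+\rho^{3/2}r^{1/2})\le C\rho(r+\rho).$$

The inequality $(x-y)_+\le x^2/(4y)$, with $y=(r+\rho)/3$, gives $E\{|D(A)|-r/3\}_+\le C\rho$. Part (a) now follows from (4.2).

In case (b) the variance is at most $C\rho r$. By Bernstein's inequality, for $y\ge1$ and with probability at least $1-2e^{-y}$,

$$|D(A)|\le C(\rho ry)^{1/2}+Cy/n\le r/9+C\rho y .$$

Take a union bound over the list and integrate over $y$. ∎

*Proof of Proposition 2.1.* The accuracy of $\hat e_0$ follows from its binomial variance. Its tuning bound is Lemma 4.2(a) with $m=n$, $\ell_Q\equiv0$ and $\rho=n^{-2/3}$.

In all our lower bounds, $X$ is uniform and $P(Y=y\mid X=x)=\{1+y\Delta(x)\}/2$, so that $\Delta$ specifies the distribution. Put $\Delta_0(x)=x_1-\frac12$. Any function within $\frac12$ of $\Delta_0$ in the norm $\|\cdot\|_\beta$ gives a member of $\mathcal S$.

For small $c$, the laws of the sample under $\Delta_0$ and $\Delta_0+cn^{-1/2}$ are within $\frac12$ in total variation. Their values of $\mathrm{err}(\emptyset)$ differ by $cn^{-1/2}/2$, which gives the bound on accuracy.

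Next let $\chi$ be a smooth function supported in $(-\frac12,\frac12)$, with $0\le\chi\le1$ and $\chi=1$ on $[-\frac14,\frac14]$. Compare $\Delta_0$ with $\Delta_0-w\chi\{(x_1-\frac12)/h\}$, where $h=n^{-1/(2\beta+1)}$ and $w=ch^\beta$. The chi-squared divergence per observation is at most $Cw^2h=Cc^2/n$, so the total variation distance is again at most $\frac12$. The two Bayes classifiers are $\{x_1>\frac12\}$ and $\{x_1>\frac12+w\}$, and each has regret $w^2/2$ under the other distribution. Any choice between them is wrong with probability at least $\frac14$ under one of the two distributions. Hence $\mathrm{tune}(\hat e)\ge w^2/8$. ∎

*4.2. Two lemmas for the lower bounds.* A bound on tuning error constrains only the signs of estimated differences. The next lemma uses coherence to turn it into a bound on their sizes. Put $H=(\frac34,1]\times[0,1]^{d-1}$ and $K=400$.

**Lemma 4.3.** *Let $\hat e$ be coherent, with $\mathrm{tune}(\hat e)\le\tau$ for some $0<\tau\le10^{-4}$. There is an event $G_1$, defined in terms of $\hat e$ and $\tau$ only, with the following property. Suppose $P\in\mathcal S$, $\Delta\ge\frac14$ on $H$, and $E|\hat e(A)-\mathrm{err}(A)|\le1$ for all $A$. Then $P(G_1)\ge0.9$, and for all $S\subseteq A_0\setminus H$ and $0<y\le K$,*

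$$P\{|\hat\nu(S)|\ge y,\ G_1\}\le C\{\nu(S)+\tau\}/y . \tag{4.6}$$

*Proof.* For $S\subseteq A_0$, the classifier $A_0\setminus S$ has regret $\nu(S)$ and estimated error $\hat e(A_0)+\hat\nu(S)$. Applying the definition of $\mathrm{tune}$ to the list $(A_0\setminus S',A_0\setminus S)$ gives

$$\nu(S')\,P\{\hat\nu(S')\le\hat\nu(S)\}\le2\nu(S)+\tau\qquad(S,S'\subseteq A_0). \tag{4.7}$$

Put $H_0=H$. Obtain $H_{m+1}$ by bisecting $H_m$ in the first coordinate and choosing one half at random, independently of the data. Then $\nu(H_m)\ge2^{-m}/16$. By (4.7) with $S=\emptyset$, each possible value $H'$ of $H_m$ satisfies $P\{\hat\nu(H')\le0\}\le16\cdot2^m\tau$.

By coherence, $M_m=2^m\hat\nu(H_m)$ is a martingale given the data. Let $\sigma$ be the first $m$ for which one of the two halves of $H_m$ has $\hat\nu\le0$. Given the data this is a stopping time, and if $M_0>0$ the martingale stopped at $\sigma$ is positive. Let $m_*$ be the largest $m$ with $2^m\tau\le10^{-4}$. Since $E|M_0|\le3$, the maximal inequality yields

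$$P\Big(\max_{m\le m_*}M_m>K\Big)\le P(M_0\le0)+P(\sigma<m_*)+\frac3K\le64\cdot2^{m_*}\tau+\frac3K<0.05 .$$

Let $G_1$ be the event that, given the data, the conditional probability of $\max_{m\le m_*}M_m>K$ is at most $\frac12$. Markov's inequality gives $P(G_1)\ge0.9$.

If $|\hat\nu(S)|\ge\hat\nu(H_m)$, then either $\hat\nu(H_m)\le\hat\nu(S)$ or $\hat\nu(H_m\cup S)\le0$. By (4.7), this has probability at most $32\cdot2^m\{\nu(S)+\tau\}$. On $G_1$, and for $m\le m_*$, we have $\hat\nu(H_m)\le K2^{-m}$ with conditional probability at least $\frac12$. Therefore

$$P\{|\hat\nu(S)|\ge K2^{-m},\ G_1\}\le64\cdot2^m\{\nu(S)+\tau\}\qquad(m\le m_*).$$

Take the least $m\ge0$ with $K2^{-m}\le y$, so that $2^m<2K/y$. If $m\le m_*$ we obtain (4.6). Otherwise $\tau/y>10^{-4}/(2K)$, and (4.6) is trivial. ∎

The second lemma is an elementary inequality of Hoffmann-Jørgensen type.

**Lemma 4.4.** *Let $\xi_k$ be finitely many independent nonnegative variables, and put $\|\xi\|=(\sum\xi_k^2)^{1/2}$. If $x>0$ and $P(\|\xi\|>x)\le\frac12$, then*

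$$\sum_kE\min(\xi_k,x)^2\le3x^2,\qquad \sum_kE(\xi_k-x)_+\le2E\|\xi\| .$$

*Proof.* Put $\zeta_k=\min(\xi_k/x,1)^2$. Since $e^{-z}\le1-(1-e^{-1})z$ on $[0,1]$,

$$(2e)^{-1}\le E\exp\Big(-\sum\zeta_k\Big)\le\exp\Big\{-(1-e^{-1})\sum E\zeta_k\Big\},$$

which gives the first bound. For $y\ge x$, the event that $\xi_k$ alone exceeds $y$ has probability at least $\frac12P(\xi_k>y)$. Hence $\sum_kP(\xi_k>y)\le2P(\|\xi\|>y)$. Integrate over $y\ge x$. ∎

We also need a consequence of the Paley–Zygmund inequality. For real numbers $z_j$ and independent fair signs $\epsilon_j$,

$$P\Big\{\Big|\sum\epsilon_jz_j\Big|\ge\tfrac12\Big(\sum z_j^2\Big)^{1/2}\Big\}\ge\tfrac3{16}. \tag{4.8}$$

*4.3. Proof of part* (i) *of Theorems 2.1 and 2.2.* We shall cut a layer around the Bayes boundary into small cells. Good tuning will force the estimator to put little weight on the cells that contain data, whereas accuracy requires it to put substantial weight there.

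*Step 1: Parameters.* Put $\eta=1/\{8(2\beta+d)\}$, and fix an integer $s\ge4/\eta$ and then a small constant $c_1\le1/(12s)$. Suppose $\mathrm{tune}(\hat e)\le\tau=\delta\rho$, where $\delta\le10^{-4}$ will be chosen last. Constants $C$ do not depend on $\delta$, although the required size of $n$ may.

We use three designs, in each of which $h$, $W$, $t$ and $\ell$ are rounded.

| Design | $\gamma$ | $h$ | $W$ | $t$ | $\ell$ | $a$ |
|---|---|---|---|---|---|---|
| I | $1$ | $1$ | $\lambda$ | $\lambda$ | $n^{-3}$ | $1/4$ |
| II | $\gamma(\rho)$ | $(\gamma/n)^{1/(2\beta+d)}$ | $c_1h^\beta$ | $\rho^{1/2}$ | $n^{-3}$ | $1/4$ |
| III | $1$ | $n^{-1/(2\beta+d)}$ | $c_1h^\beta$ | $\lambda$ | $\lambda$ | $c_1\ell^\beta$ |

Design II is used only if its value of $W$ is at least $\lambda$, which for large $n$ forces $d\ge2$. Design III is used only if $d>4\beta^2$, which implies $d>4\beta+2$. In each design, uniformly in $\rho$ and for large $n$,

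$$\begin{gathered}\ell\le t\le W\le h/4,\qquad \tfrac12\rho^{1/2}\le t\le\lambda,\qquad n\rho\,t\,e^{\gamma/2}\le2,\\ n^2\ell^d\le1,\qquad \ell^{d/2}=o(a),\qquad W=o(1).\end{gathered} \tag{4.9}$$

Let $b$ denote the accuracy of $\hat e$ over the distributions constructed below. In designs I and II they have $X$ uniform and $\Delta$ infinitely differentiable. In design III they lie in $\mathcal S$. We shall prove that

$$b\ge c\,aW. \tag{4.10}$$

Design I then gives the first term of $b_0(\rho)$. Design II gives the second, unless that term is already at most $C\lambda$. Design III gives the second term of $b_1(\rho)$ when $d>4\beta^2$. For smaller $d$ that term is at most $n^{-1/2}$, and the bound $cn^{-1/2}$ is in Proposition 2.1. So (4.10) suffices, and in proving it we may assume $b\le1$.

*Step 2: A random boundary.* Partition $\{\frac12-\frac h2<x_1\le\frac12+\frac h2\}$ into $N=h^{1-d}$ cubes $B_k$ of side $h$, with centres $x^{(k)}$. With $\chi$ as in section 4.1, put $\chi_k(x)=\prod_{i=1}^d\chi\{(x_i-x_i^{(k)})/h\}$. Let $F_k$ be the central cube of side $h/2$ in the projection of $B_k$ onto the last $d-1$ coordinates. This factor is absent when $d=1$.

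Let $U=W/t$. Draw $u_1,\ldots,u_N$ independently and uniformly from $\{0,t,\ldots,W-t\}$, and put

$$\Delta_u=\Delta_0-\sum_ku_k\chi_k .$$

In design I, $u=0$. In the other designs, $\|\Delta_u-\Delta_0\|_\beta\le\frac14$ if $c_1$ is small. Thus the corresponding distribution $P_u$ lies in $\mathcal S$, and $\Delta_u\ge\frac14$ on $H$.

For $v\in\{0,t,\ldots,W-t\}$ define the slab $S(k,v)=(\frac12+v,\frac12+v+t]\times F_k$. The union $\Lambda$ of all the slabs has volume $\alpha W$, where $\alpha=2^{1-d}$. We have $|\Delta_u|\le W$ on $\Lambda$, and $0<\Delta_u\le t$ on $S(k,u_k)$.

Cut $\Lambda$ into dyadic cells $Q_j$ of side $\ell$, and call a cell *occupied* if it contains some $X_i$. Put

$$z_j=\hat\nu(Q_j),\qquad T=\sum_{j\text{ occupied}}|z_j| .$$

Form a random set $J$ by retaining each cell of $\bigcup_kS(k,u_k)$ independently with probability $q=\tau/t^2$, using coins independent of everything else. By (4.9), $q\le4\delta<1$. The retained cells have expected total volume $V=\alpha qt=\alpha\tau/t$, and expected total $\nu$-measure at most $tV\le\tau$.

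From now on, $P$ and $E$ refer to drawing $u$, then the data from $P_u$, and then $J$. Conditioning on the data is indicated by $P'$ and $E'$.

In designs II and III the likelihood of $u$ is proportional to $\prod_kL_k(u_k)$, where

$$L_k(v)=\prod_{X_i\in B_k}\big[1+Y_i\{\Delta_0(X_i)-v\chi_k(X_i)\}\big].$$

So the $u_k$ are independent given the data. Let $J_k$ be the part of $J$ in $B_k$, and put

$$R_k=U^{-1}\sum_vL_k(v)/L_k(u_k).$$

Since $P'(u_k=v)=L_k(v)/\sum_{v'}L_k(v')$, each cell $j$ in $B_k$ satisfies

$$E'\{R_k1(j\in J_k)\}=q/U. \tag{4.11}$$

In design I we instead let $k$ index the cells, and put $J_k=J\cap\{k\}$ and $R_k=1$. Then (4.11) holds for $j=k$. In all designs the sets $J_k$ are independent given the data.

Let $N_k$ be the number of occupied cells in $J_k$, and define

$$\xi_k=\Big(\sum_{j\in J_k}z_j^2\Big)^{1/2},\qquad w_k=R_kN_k^{1/2}.$$

By (4.11) and the Cauchy–Schwarz inequality,

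$$T\le(U/q)\sum_kE'(w_k\xi_k). \tag{4.12}$$

*Step 3: Good tuning makes $\xi$ small.* For fixed signs, $\sum_j\epsilon_jz_j$ is a difference of two values of $\hat e$, so its absolute value has mean at most $1+2b\le3$. By (4.8) and Markov's inequality, $P(\sum_jz_j^2>K^2)\le32/K<0.1$. Put $G_2=G_1\cap\{\sum_jz_j^2\le K^2\}$, with $G_1$ from Lemma 4.3. Then $P(G_2)\ge0.8$, and $\|\xi\|\le K$ on $G_2$.

Now write $\sum_{j\in J}\epsilon_jz_j=\hat\nu(S_+)-\hat\nu(S_-)$, where $S_\pm$ is the union of the retained cells with sign $\pm1$. Given $u$, $J$ and the signs, these are fixed subsets of $A_0\setminus H$, and the data are a sample from $P_u$. Apply (4.6) conditionally, average, and use (4.8). Since $E\,\nu(S_\pm)\le\tau$, we obtain

$$P(\|\xi\|>y,\ G_2)\le C\tau/y\quad(y>0),\qquad E(\|\xi\|1_{G_2})\le C\tau\log n . \tag{4.13}$$

The second bound follows by integrating the first, capped at 1, over $0<y\le K$.

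Let $x=C_2\tau$, for a large constant $C_2$. Let $G$ be the event that $G_2$ occurs, that $P'(\|\xi\|>x)\le\frac12$, and that no cell contains two observations. This event is determined by the data. By (4.13) and Markov's inequality, the second requirement removes probability at most $0.2$ from $G_2$. The third removes at most $n^2W\ell^d=o(1)$. Hence $P(G)\ge\frac12$.

*Step 4: The weights $w_k$.* Put $\bar w=n^{-\eta}(nV)^{1/2}$. We claim that

$$\sum_kEw_k^2\le2nVe^{\gamma/2},\qquad \sum_kE\{w_k1(w_k>\bar w)\}\le\bar w\tau . \tag{4.14}$$

Note that $nV\ge\alpha\delta\lambda^{-2}\ge n^{4\eta}$ for large $n$. In design I we have $w_k\le1\le\bar w$ and $\sum_kEN_k\le nV$, so (4.14) holds.

In designs II and III, let $n_k$ be the number of $X_i$ in $B_k$. Condition on $u$, $J$ and all the $X_i$. The ratio $L_k(v)/L_k(u_k)$ is then a product of $n_k$ independent positive factors $1+\zeta_i$, where

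$$\zeta_i=\frac{Y_i(u_k-v)\chi_k(X_i)}{1+Y_i\Delta_u(X_i)}$$

has mean zero and is bounded by $4W$ in absolute value. By Jensen's inequality and Hoeffding's lemma, the conditional mean of $R_k^r$ is at most $\exp(8r^2W^2n_k)$ for $r\ge1$. Since $n_k$ is binomial $(n,h^d)$ and $nh^dW^2\le c_1^2\gamma$,

$$E\exp(32s^2W^2n_k)\le\exp(64s^2nh^dW^2)\le e^{\gamma/2}. \tag{4.15}$$

Bound $N_k$ by the sum over $i$ of the indicators that $X_i$ lies in a cell of $J_k$. Each indicator has mean $V/N$ and is independent of the other $X$'s. Taking $r=2$ and using (4.15), we get

$$Ew_k^2\le(nV/N)\,e^{32W^2}e^{\gamma/2}.$$

This proves the first part of (4.14).

Given $u$ and the $X_i$, the variable $N_k$ is binomial with success probability $q$, and the number of trials is at most the number of observations in $S(k,u_k)$. So $N_k$ is stochastically no larger than a binomial $(n,V/N)$ variable. By the Cauchy–Schwarz inequality and (4.15),

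$$Ew_k^s\le(EN_k^s)^{1/2}(ER_k^{2s})^{1/2}\le C(1+nV/N)^{s/2}e^{\gamma/4}.$$

Because $d\ge2$, we have $n^{4\eta}\le N\le n$, and so $1+nV/N\le2n^{-2\eta}\bar w^2$. Therefore

$$\sum_kE\{w_k1(w_k>\bar w)\}\le\bar w^{1-s}\sum_kEw_k^s\le C\bar wNn^{-\eta s}e^{\gamma/4}\le C\bar wn^{-2}.$$

This is at most $\bar w\tau$ for large $n$, which proves (4.14).

*Step 5: Occupied cells carry little weight.* On $G$,

$$w_k\xi_k\le w_k\min(\xi_k,x)+\bar w(\xi_k-x)_++Kw_k1(w_k>\bar w).$$

Substitute this into (4.12). Apply the Cauchy–Schwarz inequality to the first term, and apply Lemma 4.4, conditionally on the data, to the first two terms. With (4.13) and (4.14), this gives

$$E(T1_G)\le\frac Uq\Big\{x\,(6nVe^{\gamma/2})^{1/2}+C\bar w\tau\log n+K\bar w\tau\Big\}\le C\,\frac Uq\,\tau\,(nVe^{\gamma/2})^{1/2}.$$

Now $U/q=Wt/\tau$ and $V\le\tau/t$. Hence, by (4.9),

$$E(T1_G)\le CW(\delta n\rho\,t\,e^{\gamma/2})^{1/2}\le C\delta^{1/2}W. \tag{4.16}$$

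*Step 6: Accuracy requires that weight.* Fix a smooth function $\phi$, supported in the open unit cube, with $0\le\phi\le1$ and $\int\phi=\frac12$. Let $\phi_j$ be its copy, translated and dilated to $Q_j$. For independent fair signs $\theta_j$, put

$$\Delta_{u,\theta}=\Delta_u+a\sum_j\theta_j\phi_j .$$

This function is infinitely differentiable and bounded by 1 in absolute value. In design III, for small $c_1$, it is within $\frac12$ of $\Delta_0$ in $\|\cdot\|_\beta$, and so defines a member of $\mathcal S$. Write $\tilde P$ and $\tilde E$ for probability and expectation when $u$ and $\theta$ are random and the data are drawn using $\Delta_{u,\theta}$.

The likelihood ratio with respect to a sample from $P_u$ is

$$\prod_{X_i\in\Lambda}(1+\theta_{j(i)}\kappa_i),\qquad \kappa_i=\frac{aY_i\phi_{j(i)}(X_i)}{1+Y_i\Delta_u(X_i)},$$

where $Q_{j(i)}$ is the cell containing $X_i$, and $|\kappa_i|\le2a$. On $G$ the indices $j(i)$ are distinct, so the average of this ratio over $\theta$ is 1. The average of $\theta_j$ times the ratio is $\kappa_i$ if $j=j(i)$, and is zero if $Q_j$ is unoccupied. Consequently

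$$\tilde P(G)=P(G)\ge\tfrac12,\qquad \tilde E\Big(1_G\sum_j\theta_jz_j\Big)\le2a\,E(T1_G). \tag{4.17}$$

Let $A_\pm$ be the union of the cells with $\theta_j=\pm1$. By coherence, $\sum_j\theta_jz_j=\hat e(A_-)-\hat e(A_+)$. For each $(u,\theta)$, this statistic has mean absolute error at most $2b$ as an estimator of

$$\mathrm{err}(A_-)-\mathrm{err}(A_+)=\tfrac12a\alpha W+\sum_j\theta_j\int_{Q_j}\Delta_u .$$

The last sum has root mean square at most $W(W\ell^d)^{1/2}=o(aW)$. Combining this with (4.16) and (4.17), we find that

$$\tfrac14a\alpha W-o(aW)-2b\ \le\ \tilde E\Big(1_G\sum_j\theta_jz_j\Big)\ \le\ C\delta^{1/2}aW .$$

A sufficiently small $\delta$ gives (4.10). ∎

*4.4. Proof of part* (ii) *of Theorems 2.1 and 2.2, and of Proposition 2.2.* Split the data into three nearly equal parts. The first is used in (4.4), and the other two determine the resolutions. For a value $1\le\gamma\le(d+1)\log n$ specified below, let $h$ be $(\gamma/n)^{1/(2\beta+d)}$, rounded, and now put $W=\lambda+h^\beta$.

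Using the second part of the data, let $\tilde\Delta(x)$ be the average of $Y_i\mathcal K_h(x,X_i)$, where $\mathcal K_h$ is the kernel of $\Pi_h$. For $P\in\mathcal S$, Bernstein's inequality gives

$$P\{|\tilde\Delta(x)-\Pi_h\Delta(x)|>y\}\le2\exp\{-cnh^dy^2/(1+y)\}.$$

Let $x_Q$ be the centre of the cube $Q$ of side $\lambda$. We have $|\Pi_h\Delta(x_Q)-\Delta(x)|\le CW$ for $x\in Q$, and $nh^dW^2\ge c\gamma$. Hence, for a large constant $C_3$,

$$P\{|\tilde\Delta(x_Q)-\Delta(x)|\ge(C_3-1)jW\}\le4^{-j\gamma}\qquad(x\in Q,\ j=1,2,\ldots). \tag{4.18}$$

Let $k_Q$ be the integer part of $|\tilde\Delta(x_Q)|/(C_3W)$, and let $\Lambda_k$ be the union of the cubes with $k_Q\le k$. By (4.18),

$$P(k_Q\ge j)\le4^{-j\gamma}\quad\text{for every near cube }Q. \tag{4.19}$$

Also by (4.18), a point with $|\Delta(x)|\ge C_3(k+1+j)W$ lies in $\Lambda_k$ with probability at most $4^{-j\gamma}$. Summing over $j\ge1$ and using (4.1), the part of $\Lambda_k$ where $|\Delta|\ge C_3(k+2)W$ has expected volume at most $C4^{-\gamma}(k+1)W$. The remaining part has volume at most $C(k+1)W$. So, for a constant $C_4$,

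$$E|\Lambda_k|\le C(k+1)W,\qquad P(|\Lambda_0|>C_4W)\le4^{-\gamma}. \tag{4.20}$$

*Theorem 2.1*(ii). Take $\gamma=\gamma(\rho)$. If the proportion of the third part of the data lying in $\Lambda_0$ exceeds $2\Gamma C_4W$, abandon smoothing and put $\ell_Q\equiv0$. Otherwise put $\ell_Q=\lambda$ on $\Lambda_0$ and $\ell_Q=0$ elsewhere.

For $P\in\mathcal S$, (4.20) and Chebyshev's inequality show that smoothing is abandoned with probability at most $4^{-\gamma}+C/(nW)\le4^{-\gamma}+C\rho$. Both $4^{-\gamma}$ and $\rho$ are at most $n\rho^{3/2}$. With (4.19), this verifies (4.5), so $\mathrm{tune}(\hat e)\le C\rho$.

Now let $P$ be arbitrary. If smoothing is abandoned, (4.4) equals the error count on the first part of the data. If not, it differs from that count by at most $C$ times the proportion of the first part lying in $\Lambda_0$. Given $\Lambda_0$, the proportions for the first and third parts differ by at most $Cn^{-1/2}$ in mean absolute value. Therefore

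$$\mathrm{acc}(\hat e,\mathcal P)\le C(W+n^{-1/2})\le Cb_0(\rho).$$

*Theorem 2.2*(ii). Take $\gamma=1$ and $\ell_Q=2^{-k_Q}\lambda$. By (4.19), $E\ell_Q^{-1}\le2/\lambda$ on near cubes, so (4.5) holds and $\mathrm{tune}(\hat e)\le C\rho$. Given the resolutions, $\hat e(A)$ has variance at most $C/n$ and absolute bias at most

$$\int|\Pi\Delta-\Delta|\le C\sum_{k\ge0}(2^{-k}\lambda)^\beta|\Lambda_k| .$$

By (4.20), this has expectation at most $CW\lambda^\beta$. Since $\lambda^{\beta+1}\le n^{-1/2}$, it follows that $\mathrm{acc}(\hat e,\mathcal S)\le Cb_1(\rho)$.

*Proposition 2.2.* Use the estimator from the proof of Theorem 2.1(ii), but with $\gamma=(d+1)\log n$. Its accuracy on $\mathcal P$ is at most $CW$, as before. On $\mathcal S$ its conditional bias is at most $C\lambda^\beta|\Lambda_0|$, so its accuracy is at most $C(n^{-1/2}+W\lambda^\beta)$. The stated accuracy bounds follow because $\beta/(2\beta+d)<\frac12$.

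There are at most $n^d$ cubes. By (4.19) and the bound on the probability of abandoning smoothing, all near cubes have $\ell_Q=\lambda$, except on an event of probability at most $C\rho$. Regret never exceeds 1. So (2.4) follows from Lemma 4.2(b) and (4.2). ∎

*4.5. Proof of Theorem 2.3.* The estimator $\hat e_1$ is (4.4) with $\rho=\rho_*$, $m=n$ and $\ell_Q\equiv\lambda$. The first assertion holds by construction. For the second, write $D_0$ and $D_1$ for the versions of $D$ belonging to $\hat e_0$ and $\hat e_1$, and put $r_j=\mathrm{reg}(A_j)$ and

$$D_*=\hat e_1(A_0)-\hat e_0(A_0)=\frac1n\sum_{i=1}^nY_i\,(1_{A_0}-\Pi_\lambda1_{A_0})(X_i).$$

The function $1_{A_0}-\Pi_\lambda1_{A_0}$ is bounded and orthogonal to $\Pi_\lambda\Delta$. It vanishes outside $\{|\Delta|\le C\lambda\}$, a set of volume at most $C\lambda$. So $|ED_*|\le C\lambda^{\beta+1}$ and $\mathrm{var}\,D_*\le C\lambda/n$. Also, $D_0(A_j)$ has mean zero and variance at most $Cr_j^{1/2}/n$.

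Since $M\le n$, Bernstein's inequality shows that, outside an event of probability $O(n^{-1})$,

$$|D_*|\le\omega/2,\qquad |D_0(A_j)|\le r_j/9+C(n^{-1}\log n)^{2/3}\le r_j/9+\omega/2\quad\text{for all }j.$$

When these bounds hold,

$$|\check e(A_j)-\hat e_1(A_j)|=\{|D_*+D_1(A_j)-D_0(A_j)|-\omega\}_+\le|D_1(A_j)|+r_j/9,$$

and therefore

$$|\check e(A_j)-\hat e_1(A_0)-r_j|\le r_j/3+2\{|D_1(A_j)|-r_j/9\}_+ .$$

Apply (4.2) to $\check e$, with $Z=\hat e_1(A_0)$, and then Lemma 4.2(b). The exceptional event contributes $O(n^{-1})$ to the expected regret. This proves (2.4) with $\rho=\rho_*$. ∎
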